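# A Short Proof of the Sample Complexity Bound for Nonparametric Multiproduct Pricing

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Van Roy, and Glynn (2006) showed that prices for $n$ products, optimized on a sample of $O(n\log n)$ consumer profiles, are nearly optimal for the whole population. Their proof bounds the covering numbers of the revenue functions under every probability measure and then applies a uniform convergence theorem of Haussler.

We give a direct proof whose only external ingredient is Hoeffding's inequality. Each price is rounded up to the next sampled budget or the next point of an equally spaced grid, whichever comes first. This cannot lower revenue on the sample, and it raises expected revenue by at most one grid step. A union bound over the rounded prices completes the argument. We obtain both conclusions of the theorem, under the original assumptions and for every sample-optimal price vector, with the leading constant reduced from 128 to 8.

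*Subject classifications:* pricing: multiproduct pricing; marketing: choice models; statistics: sample complexity.

## 1. Introduction

A seller who records the budgets and requirements of prospective buyers can choose the prices that would have earned the most from those buyers. The danger is that such prices exploit accidents of the data. Revenue is discontinuous in price, so a slight increase can lose a sale or divert it to another product.

Rusmevichientong, Van Roy, and Glynn (2006), hereafter RVG, studied this question for data from an automobile recommendation website. Their main statistical result, Theorem 2.3 of their paper, gives a sample size that suffices for every distribution of consumers and a broad class of choice models. This paper derives that result from a four-line observation about price increases.

### 1.1. Problem Formulation

We use the model of RVG. The seller sets a price vector $p\in\mathbb R_+^n$ for the products in $A=\{1,\dots,n\}$. Competing products form a set $\bar A$ and have fixed prices. A consumer has a profile $\omega=(b,Z)$, consisting of a budget $b\ge0$ and an ordered list $Z$ of products. Profiles follow an unknown distribution $\mathcal P$.

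At prices $p$, the consumer selects $C(p,\omega)\in\{0\}\cup A\cup\bar A$, where $0$ means no purchase. The seller earns

$$
R(p,\omega)=\begin{cases}p_{C(p,\omega)}&\text{if }C(p,\omega)\in A,\\ 0&\text{otherwise.}\end{cases}
$$

As in RVG, each function $R(p,\cdot)$ is measurable, and $p\sim p'$ means that $p_i\ge p_l$ implies $p'_i\ge p'_l$ for all $i,l$. The four assumptions keep their original numbers.

**Assumption 1.1.** *Budgets are almost surely at most a constant $B<\infty$.*

**Assumption 1.2.** *A consumer buys only a product that is on her list and whose price is at most her budget. In particular, $0\le R(p,\omega)\le b$.*

**Assumption 1.3.** *For each profile $\omega$ and real $\alpha$, the set $\{p: C(p,\omega)\in A,\ R(p,\omega)\ge\alpha\}$ is closed.*

**Assumption 1.4.** *Suppose that $p\le p'$ and $p\sim p'$. If $C(p,\omega)\notin A$, or if $C(p,\omega)=i\in A$ and $p'_i\le b$, then $C(p',\omega)=C(p,\omega)$.*

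The leading example in RVG is the consumer who buys the first affordable product on her list.

Discarding a null set, we take all budgets to lie in $[0,B]$. Let $\omega_j=(b_j,Z_j)$, $j=1,\dots,M$, be independent draws from $\mathcal P$. Denote the expected revenue and the sample revenue by

$$
r(p)=\int R(p,\omega)\,\mathcal P(d\omega),\qquad \hat r(p)=\frac1M\sum_{j=1}^M R(p,\omega_j).
$$

Fix a maximizer $p^*$ of $r$ on $[0,B]^n$, and let $\hat p^M$ be any maximizer of $\hat r$ on that set. Assumption 1.3 makes both functions upper semicontinuous, so these maximizers exist. We use it for nothing else.

### 1.2. Literature Review

The proof in RVG has two stages. For an arbitrary measure $\mu$ on profiles, they round prices up to the union of an equally spaced grid and a grid of $\mu$-quantiles of the budget. Estimating the mass of consumers whose choices change gives an $L_1(\mu)$ covering bound. They then invoke Haussler (1992), whose theorem uses symmetrization to turn covering bounds into uniform convergence. We know of no later proof of this particular theorem.

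Related pricing models have been analyzed through pseudo-dimension by Morgenstern and Roughgarden (2016) and Balcan et al. (2017). That approach counts the patterns of behavior that prices can induce on a sample. It also ends with a general uniform convergence theorem.

The closest work in spirit is Syrgkanis (2017), who simplifies many bounds for auctions by observing that sample-optimal prices can be chosen among the sampled values. His analysis uses symmetrization and Rademacher averages. It applies to a maximizer with a prescribed tie-breaking rule, and its error bound at confidence $1-\delta$ grows as $1/\delta$. The theorem of RVG covers every maximizer and depends logarithmically on $1/\delta$. An arbitrary maximizer need not consist of sampled budgets, since a product that sells to nobody in the sample may have a whole interval of optimal prices.

Our probabilistic step conditions on the few observations that define a candidate and tests it on the others. This is the sample compression argument of Littlestone and Warmuth (1986). Graepel et al. (2005) treat the case of nonzero sample error, and Hsu et al. (2016) apply compression to prices. We carry out the step in full.

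The deterministic ingredients also have precedents. Rounding up to a union of two grids comes from the covering argument of RVG. In analyzing their heuristic, they also raise prices to sampled budgets in the rank model (their Corollary 4.1) and prove a multiplicative relative of our Lemma 2.1(a) (their Lemma 4.6). Neither fact enters their sample complexity proof. The one-sided Lipschitz behavior of revenue is familiar for a single price; see Dütting et al. (2023).

### 1.3. Contributions and Organization

Our contribution is to combine these ideas so that no approximation of the revenue functions is needed. The theorem requires only that the sample not *overestimate* any price vector and not *underestimate* the single vector $p^*$. Rounding up preserves overestimation to within one grid step, however many consumers in the population change their choices. We therefore never estimate the mass of those consumers. This removes the quantiles, the covering numbers, and the appeal to Haussler's theorem.

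Section 2 contains the proof, and §3 concludes. Appendix A records a routine measurability check. Appendix B, which is not needed for the theorem as RVG state it, extends the result to a weaker form of Assumption 1.4. We bypass their intermediate covering bound and do not revisit their computational results.

## 2. Sample Complexity

We first compare the revenue from one consumer before and after a small price increase. We then apply the comparison to both the sample and the population.

### 2.1. Price Increases and Revenue Functions

An order-preserving price increase changes a consumer's choice only if it pushes her product past her budget. If the increase is small, she was already spending almost all of that budget, so she cannot spend much more afterward. The following lemma makes this precise.

**Lemma 2.1.** *Under Assumptions 1.2 and 1.4, let $p\sim u$ and $p_i\le u_i\le p_i+h$ for all $i$. Then, for every profile $\omega=(b,Z)$:*

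*(a) $R(u,\omega)\le R(p,\omega)+h$.*

*(b) $R(p,\omega)\le R(u,\omega)$, provided that $b$ lies in none of the intervals $[p_i,u_i)$.*

**Proof.** If $C(u,\omega)=C(p,\omega)$, then $0\le R(u,\omega)-R(p,\omega)\le h$, and both claims hold. Otherwise, Assumptions 1.4 and 1.2 force $C(p,\omega)=i\in A$ with $p_i\le b<u_i$. Then (b) is vacuous, and

$$
R(u,\omega)\le b<u_i\le p_i+h=R(p,\omega)+h.\qquad\square
$$

### 2.2. Sample Size for Near-Optimal Prices

We use the following form of the inequality of Hoeffding (1963, Theorem 2). If $S$ is a sum of at most $M$ independent random variables, each with mean zero and values in an interval of length $B$, then

$$
\Pr\{S>t\}\le e^{-2t^2/(MB^2)}\qquad\text{for all }t>0. \tag{2.1}
$$

The next lemma shows that a large sample is unlikely to overestimate any price vector.

**Lemma 2.2.** *Under Assumptions 1.1, 1.2, and 1.4, if $\epsilon>0$ and $M\ge 2(n+1)B/\epsilon$, then*

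$$
\Pr\{\hat r(p)>r(p)+\epsilon\text{ for some }p\in[0,B]^n\}\le(2M)^n e^{-M\epsilon^2/(2B^2)}.
$$

**Proof.** Define $2M$ candidate prices by $g_j=b_j$ and $g_{M+j}=jB/M$ for $j=1,\dots,M$. For each index vector $a\in\{1,\dots,2M\}^n$, let $u^a=(g_{a_1},\dots,g_{a_n})$.

Given $p\in[0,B]^n$, let $u_i$ be the smallest candidate that is at least $p_i$. Rounding is monotone, so $p\sim u$. Moreover, $u_i\le p_i+B/M$, and no sampled budget lies in $[p_i,u_i)$. Averaging Lemma 2.1(b) over the sample and integrating Lemma 2.1(a) against $\mathcal P$, we get

$$
\hat r(p)\le\hat r(u)\qquad\text{and}\qquad r(u)\le r(p)+B/M. \tag{2.2}
$$

Since $u$ is one of the vectors $u^a$, the event in the lemma implies that, for some $a$,

$$
\sum_{j=1}^M\bigl(R(u^a,\omega_j)-r(u^a)\bigr)>M\epsilon-B. \tag{2.3}
$$

Now fix $a$, and condition on the profiles $\omega_j$ with $j\in\{a_1,\dots,a_n\}\cap\{1,\dots,M\}$. There are at most $n$ of them, so they contribute at most $nB$ to the sum. They also determine $u^a$. The remaining terms are therefore conditionally independent, with mean zero and values in an interval of length $B$. For (2.3) to hold, these terms must sum to more than

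$$
M\epsilon-(n+1)B\ge M\epsilon/2.
$$

By (2.1), this has conditional probability, and hence probability, at most $e^{-M\epsilon^2/(2B^2)}$. Summing over the $(2M)^n$ index vectors proves the lemma. $\square$

We can now prove the main result. Theorem 2.3 of RVG is the same statement with 128 in place of 8.

**Theorem 2.1.** *Let Assumptions 1.1–1.4 hold, and let $0<\delta<1$ and $0<\epsilon<B$. If*

$$
M\ge\frac{8B^2}{\epsilon^2}\left(\ln\frac4\delta+n\ln\frac{2B}{\epsilon}+n\ln(n+2)\right),
$$

*then*

$$
\Pr\{|r(p^*)-r(\hat p^M)|>2\epsilon\}\le\delta
\qquad\text{and}\qquad
\Pr\{|r(p^*)-\hat r(\hat p^M)|>\epsilon\}\le\delta .
$$

**Proof.** It suffices to show that, with probability at least $1-\delta$,

$$
r(p^*)-\epsilon\;\le\;\hat r(p^*)\;\le\;\hat r(\hat p^M)\;\le\;r(\hat p^M)+\epsilon\;\le\;r(p^*)+\epsilon. \tag{2.4}
$$

The second and fourth inequalities hold by optimality. Put $x=M\epsilon^2/(4nB^2)$. By (2.1), the first fails with probability at most $e^{-8nx}$. The hypothesis gives $M\ge 8nB/\epsilon$, so Lemma 2.2 applies, and the third fails with probability at most $(2M)^ne^{-2nx}$.

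With $K=2(n+2)B/\epsilon$, the hypothesis reads $K^{2n}e^{-nx}\le(\delta/4)^2$. Since $2x\le e^x$, we also have

$$
2M=\frac{4nB^2}{\epsilon^2}\cdot 2x\le\frac{K^2e^x}{n}. \tag{2.5}
$$

The probability that (2.4) fails is thus at most

$$
2(2M)^ne^{-2nx}\le 2K^{2n}e^{-nx}\le\delta.\qquad\square
$$

Lemma 2.2 holds for all price vectors at once, so (2.4) holds simultaneously for every sample-optimal vector. The proof is unchanged if both maxima are taken over a fixed nonempty closed subset of $[0,B]^n$, such as the prices that obey a price ladder.

The argument also settles a minor point about constants. Appendix A of RVG inserts the covering bound at radius $\epsilon$ where the quoted theorem of Haussler calls for radius $\epsilon/16$. With the latter radius, their calculation gives $\ln(32B/\epsilon)$ in place of $\ln(2B/\epsilon)$. Theorem 2.1 shows that their statement is correct as printed.

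## 3. Conclusion

The $O(n\log n)$ bound follows from the two inequalities in (2.2). If any price vector looks too good on the sample, then so does one of $(2M)^n$ candidates. Each candidate depends on at most $n$ consumers, and the remaining consumers provide an independent test of it. The same proof applies to any other choice model with bounded, jointly measurable revenue in which rounding up satisfies (2.2).

## Appendix A. Measurability

In Lemma 2.2, we evaluate $R$ and $r$ at random price vectors. We check that this requires no additional assumption.

Fix $p$ and $\omega$, and let $q^k=\lfloor kp\rfloor/k$, rounding each coordinate. Then $q^k\le p$ and $q^k\to p$. For large $k$, the vectors $q^k$ and $p$ have the same strict inequalities and ties among their coordinates, and the same coordinates exceeding $b$. Assumptions 1.2 and 1.4 then give $C(q^k,\omega)=C(p,\omega)$. Hence

$$
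R(p,\omega)=\lim_{k\to\infty}R(\lfloor kp\rfloor/k,\omega).
$$

Each function on the right is jointly measurable in $(p,\omega)$, because $\lfloor kp\rfloor/k$ takes countably many values. Thus $R$ is jointly measurable and $r$ is measurable. By bounded convergence, the event in Lemma 2.2 is unchanged if $p$ is restricted to rational vectors, so it is measurable too.

## Appendix B. Choice Functions That Are Sensitive to Ties

The relation $p\sim p'$, as RVG define and use it, allows distinct prices to become equal. One may prefer to impose Assumption 1.4 only when both $p\sim p'$ and $p'\sim p$. This weaker form accommodates a consumer who, in the absence of competitors, buys the cheapest affordable product on her list and breaks ties by list position.

**Theorem B.1.** *Theorem 2.1 remains true under the weaker form of Assumption 1.4.*

**Proof.** Appendix A is unaffected, and Lemma 2.1 holds whenever $p\sim u$ and $u\sim p$. We modify the rounding so that it creates no ties.

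For $\tau>0$, use the $2nM$ candidates $\max\{g_k-s\tau,0\}$, where $1\le k\le 2M$ and $0\le s\le n-1$ are integers. Let $E_\tau$ be the event that (2.3) holds for some vector of these candidates. Each candidate still depends on at most one profile, so the conditioning argument gives

$$
\Pr(E_\tau)\le(2nM)^ne^{-M\epsilon^2/(2B^2)}.
$$

Fix a sample and a vector $p$ with $\hat r(p)>r(p)+\epsilon$. Round $p$ up to a vector $v$ as in Lemma 2.2. Let $s_i\le n-1$ be the number of distinct values among $p_1,\dots,p_n$ that lie in $(p_i,v_i]$, and put $u_i=v_i-s_i\tau$. Because $s_i=0$ when $p_i=v_i$, we have $p\le u\le v$ for all small $\tau$.

Equal coordinates of $p$ give equal coordinates of $u$. If $p_i<p_l$, then either $v_i<v_l$, or $v_i=v_l$ and $s_i>s_l$. In both cases $u_i<u_l$ for all small $\tau$. Lemma 2.1 therefore yields (2.2), and $E_\tau$ occurs for all sufficiently small $\tau$.

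By Fatou's lemma along $\tau=1,1/2,1/3,\dots$, Lemma 2.2 holds with $(2nM)^n$ in place of $(2M)^n$. Inequality (2.5) gives $2nM\le K^2e^x$, so the proof of Theorem 2.1 goes through with the same sample size. $\square$
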